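\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eigsmall}{\underline{\textit{eig}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vc}{vec}

\begin{document}
\title{Testing linearity of spatial interaction functions when the nonlinear terms are weakly identified}
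\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Gupta, Lee and Rossi test the linearity of a spatial autoregression against $p\to\infty$ endogenous series terms. Their null theory treats all these terms as strongly instrumented, which is impossible when the spatial lag has a square-integrable density. We derive the null distribution of the same statistic with no relevance condition on the series terms. Let $r$ be the number of surplus instruments and let $\rho$ measure the endogeneity in weakly identified directions. The statistic is asymptotically standard normal if $r\rho^2=o(\sqrt p)$. This covers completely irrelevant instruments when $r=o(\sqrt p)$, and exponentially ill-posed designs with $r$ of order $p$. The condition is sharp: in a family of paired networks it is also necessary, and beyond it the size of the test tends to one.

\noindent\textit{Keywords:} Spatial autoregression, Specification testing, Weak instruments, Ill-posed inverse problem.

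\noindent\textit{JEL Classification:} C12, C14, C26, C31.
\end{abstract}

\section{Introduction}

Much empirical work on peer effects and strategic interaction rests on the spatial autoregressive (SAR) model of Cliff and Ord (1973), in which an outcome responds linearly to a weighted average of neighbouring outcomes. Linearity is often a prediction of the underlying game, so testing it is of economic as well as statistical interest. Gupta, Lee and Rossi (2024), henceforth GLR, propose a Lagrange Multiplier (LM) test that adds $p$ functions of the spatial lag to the model and needs only the restricted two stage least squares (2SLS) estimate. Their main result, Theorem 2, states that the standardized statistic is asymptotically standard normal when $p\to\infty$ and $p^3/n\to0$.

The added terms are endogenous, so the statistic depends on a first stage with $p$ dependent variables. GLR replace the estimated first stage by its expectation. This step requires every combination of the $p$ terms to be strongly instrumented. As in other nonparametric instrumental variables problems, that requirement fails under mild smoothness, whatever the instruments. In a Gaussian example below, only $O(\sqrt{\log n})$ combinations have a first stage that rises above sampling error. Nearly all the directions tested are then chosen by noise, and this noise comes from the same disturbances as the residuals.

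In this paper we remove the relevance requirement and leave the statistic unchanged. Two quantities govern its behaviour. One is the number $r$ of instruments in excess of the parameters of the enlarged model. The other is a bounded index $\rho$ of the correlation between the disturbances and the weakly instrumented terms. We prove that the standard normal limit holds if
\[
r\rho^2/\sqrt p\to0 .
\]
Strong instruments give $\rho^2=O(p/n)$, so the condition is automatic in the case GLR consider. It also holds for instruments of any strength if $r=o(\sqrt p)$. We then give designs in which it is necessary, with an explicit limit law when it fails. These designs satisfy the numbered assumptions of GLR, so their theorem needs some condition of this kind. Our results use a bounded basis, balanced instruments and an explicit form of local dependence, and for lattices and bounded groups they lose a logarithmic factor in the rate $p^3/n\to0$.

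Series tests with a growing number of restrictions go back at least to Hong and White (1995). In that paper, as in Donald et al.\ (2003) and Korolev (2026), the directions tested are functions of exogenous variables. So are those of the many instrument test of Chao et al.\ (2014). Hoshino (2022) and Yang et al.\ (2025) study nonparametric endogenous effects by series methods, and Comola et al.\ (2026) extend the argument of GLR to clustered data, again through the population first stage. For independent data, Horowitz (2006) and Breunig and Chen (2024) construct other statistics that are designed for ill-posedness. With a fixed number of endogenous regressors, Staiger and Stock (1997) and Wang and Zivot (1998) show that weak instruments make 2SLS-based tests nonstandard, and Kleibergen (2002) restores a pivotal limit by making the first stage independent of the moments. We use Kleibergen's decomposition as a proof device. We know of no earlier limit theory for an LM statistic of the GLR type with a growing number of weakly identified endogenous terms.

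Section 2 gives the model and two examples, and Section 3 defines the statistic and the index $\rho$. Section 4 contains the assumptions and results, and Section 5 concludes. Proofs are in the appendix.

\section{Basic setup and examples}

For a spatial weight matrix $W$ with rows $w_i'$ and zero diagonal, and $k\times1$ regressors $x_i$ that may be partly endogenous, consider
\begin{equation}
y_i=\lambda w_i'y+f(w_i'y)+x_i'\beta+\epsilon_i,\qquad i=1,\dots,n .
\end{equation}
The null hypothesis is $f=0$, and we maintain it throughout. Write $\X=(Wy,X)$ and $\theta=(\lambda,\beta')'$, so that $y=\X\theta+\epsilon$. Given basis functions $\psi=(\psi_1,\dots,\psi_p)'$, let $\Upsilon$ have rows $\psi(w_i'y)'$ and let $U=(\Upsilon,\X)$ have rows $u_i'$. The instruments form an $n\times m$ matrix $Z$ of full column rank, with projection matrix $P$, and
\[
r=m-p-k-1\ge0 .
\]
We condition on $W$, $Z$ and the exogenous regressors, and so treat them as nonstochastic. A bar denotes an expectation, as in $\bar U=\E U$. Limits are taken as $n,p\to\infty$ with $k$ fixed. The letters $c$ and $K$ are generic positive constants, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\eigsmall$ is the smallest eigenvalue.

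\begin{example}[\textit{Geographic interaction}]
The units occupy distinct points of $\mathbb Z^2$, $w_{ij}=0$ beyond a fixed distance, the absolute row sums of $W$ are at most one and $|\lambda|\le1-c$. The regressors are exogenous and bounded, and the $\epsilon_i$ are independent centred normal with variances in $[c,K]$. We suppose that $\var(w_i'y)\ge c$ and that the entrywise square of the correlation matrix of $Wy$ has eigenvalues at least $c$. Both hold, for instance, if the singular values of $W$ are bounded away from zero. The basis consists of $\sqrt2\cos(lt)$ and $\sqrt2\sin(lt)$, $l=1,\dots,p/2$. The terms of frequency $l$ have expectations of order at most $e^{-cl^2}$, so their first stage is exponentially weak for every $Z$.
\end{example}

\begin{example}[\textit{Paired interaction}]
The units form $n/2$ pairs and $w_i'y$ is the outcome of $i$'s partner. The $\epsilon_i$ are independent $N(0,1)$ and $\lambda=1/2$. Let $X=(\mathbf 1,x)$ and $\beta=(0,3\pi)'$, where $x$ equals $(1,0)$ on half of the pairs and $(0,0)$ on the others. The $\psi_l$ are any uniformly bounded, odd, $2\pi$-periodic functions that are orthonormal for the uniform law on a period. Take $Z=(\mathbf 1,x,Wx,Z_2)$. For $j=1,\dots,p+r$, column $j$ of $Z_2$ equals $\cos(8\pi js/n)$ at the first member of the $s$-th pair of type $(0,0)$, and zero elsewhere. These instruments are valid and identify $\theta$ strongly, but they are irrelevant for $\Upsilon$.
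\end{example}

\section{Test statistic}

Let $\hat\theta=(\X'P\X)^{-1}\X'Py$, $\hat\epsilon=y-\X\hat\theta$ and $\hat\Sigma=\diag(\hat\epsilon_i^2)$. The statistic of GLR is
\begin{equation}
\cT=\frac{\cL-p}{\sqrt{2p}},\qquad
\cL=\hat\epsilon'PU\,(U'P\hat\Sigma PU)^{-1}U'P\hat\epsilon ,
\end{equation}
and linearity is rejected when $\cT$ exceeds the upper $\alpha$ quantile $z_\alpha$ of $N(0,1)$. With $\col$ denoting the column space,
\begin{equation}\label{var}
\cL=\max_{v\in\col(PU)}\ \sum_{i=1}^n\left(2v_i\hat\epsilon_i-v_i^2\hat\epsilon_i^2\right),
\end{equation}
which also defines $\cL$ if the inverse does not exist.

Instrument strength is measured by $\mathcal I=\bar U'P\bar U/n$, which is $J'M^{-1}J$ in the notation of GLR. The proof of their Theorem 1, on which their Theorem 2 rests, takes $(U'P\hat\Sigma PU/n)^{-1}$ to be bounded in probability. This amounts to the relevance condition
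\begin{equation}\label{rel}
\eigsmall(\mathcal I)\ge c .
\end{equation}

For a unit vector $\gamma$, the fitted value $PU\gamma$ has a mean of squared length $n\gamma'\mathcal I\gamma$ and noise of squared length $O(p)$. It is therefore natural to discount endogeneity in directions where $n\mathcal I/p$ is large. Define $\rho_{ij}\ge0$ and $\rho$ by
\begin{equation}\label{rho}
\rho_{ij}^2=\cov(u_i,\epsilon_j)'\Big(I+\frac np\,\mathcal I\Big)^{-1}\cov(u_i,\epsilon_j),\qquad
\rho=\max_i\sum_{j=1}^n(\rho_{ij}+\rho_{ji}).
\end{equation}

\section{Asymptotic theory}

\begin{assumption}
The $\epsilon_i$ are independent with mean zero, variances $\sigma_i^2\ge c$ and $\E\epsilon_i^4\le K$.
\end{assumption}

\begin{assumption}
$m\le Kp$ and $\max_iP_{ii}\le Kp/n$. The entries of $\X$ have fourth moments at most $K$, $\|\var(\vc\X)\|\le K$ and $\eigsmall(\bar\X'P\bar\X)\ge cn$.
\end{assumption}

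\noindent Thus the instruments are balanced and identify the linear model. Nothing is assumed about their relevance for $\Upsilon$.

\begin{assumption}
$\sup_t\|\psi(t)\|^2\le Kp$, $\|\bar\Upsilon\|^2\le Kn$ and $\|\var(\vc\Upsilon)\|\le K$. The error in the best affine predictor of $\vc\Upsilon$ from $(\epsilon,\vc\X)$ has a covariance matrix with eigenvalues at least $c$.
\end{assumption}

\noindent The last condition says that the basis functions are nonlinear and not collinear. It plays the role of GLR's eigenvalue condition on $\E(U'U)/n$, though it is stronger. For the next assumption, a graph on $\{1,\dots,n\}$ is a dependency graph for a family of random vectors if disjoint subfamilies with no edge between them are independent.

\begin{assumption}
The matrix with entries $\|\cov(u_i,\epsilon_j)\|$ has row and column sums at most $K$. There are vectors $u_i^*$ with $\E\|u_i-u_i^*\|^4\le Kn^{-4}$ such that the $(\epsilon_i,u_i^*)$ have a dependency graph with degrees less than $d=d_n$, and
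\begin{equation}\label{rate}
(d\log p)^{16}\,p^3/n\to0 .
\end{equation}
\end{assumption}

\noindent Assumptions 3 and 4 place no restriction on the matrix $Z$. We have not tried to optimize the exponent 16. Assumption 4 gives $\rho\le K$ in all cases, and $\rho^2\le Kp/n$ under (\ref{rel}).

\begin{lemma}
Let $p=O(n^{1/3-\eta})$ for some $\eta>0$, and $r=O(p)$.
\begin{itemize}
\item[(a)] Assumptions 1, 3 and 4 hold in Example 1, and Assumptions 1--4 hold in Example 2.
\item[(b)] In Example 1, suppose that $\var(w_i'y)$ does not depend on $i$. Let $U_0$ be $U$ with $y$ replaced by $\E y$, and suppose that $\eigsmall(U_0'PU_0)\ge cn$. Then $\rho^2\le Kp(\log n)^{3/2}/n$.
\end{itemize}
\end{lemma}

\noindent Condition (\ref{rel}) fails in both examples. The next result shows that this is typical. It is a version of the familiar compactness of conditional expectation operators; see Blundell et al.\ (2007).

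\begin{proposition}
Suppose that the $\psi_l$ are orthonormal for some measure, with respect to which every $w_i'y$ has a density of $L_2$ norm at most $K$. Under Assumption 2, $\tr\mathcal I\le K$. In particular $\eigsmall(\mathcal I)\le K/p$.
\end{proposition}

\subsection{Null distribution}

Without (\ref{rel}) the space $\col(PU)$ need not be close to any nonstochastic space. We therefore keep it random and approximate $\cT$ by a function of a Gaussian matrix.

Let $\Sigma=\diag(\sigma_i^2)$ and $\xi=\Sigma^{-1/2}\epsilon$. Let the columns of $A$ be an orthonormal basis of $\col(\Sigma^{1/2}Z)$, and put $C=P\Sigma^{1/2}A$. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of $\col(C'\bar\X)$ in $\mathbb R^m$, and let $\Pi$ be the least squares coefficient of $C'\bar\Upsilon$ on $C'\bar\X$. The first stage and the moments, net of the linear model, form the $(p+r)\times(p+1)$ matrix
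\begin{equation}
Y=(\Gamma,g),\qquad \Gamma=O'C'(\Upsilon-\X\Pi),\qquad g=O'A'\xi .
\end{equation}
Write $S(Y)=g'P_\Gamma g$, where $P_\Gamma$ projects on $\col(\Gamma)$. Let $Y^G$ be a Gaussian matrix with the mean and covariance of $Y$, and put $\cT^G=\{S(Y^G)-p\}/\sqrt{2p}$.

\begin{theorem}
Let Assumptions 1--4 hold with $r\ge\sqrt p/\log p$. Suppose that $r\rho^2=o(p)$ or that the $\sigma_i$ are equal. Then, under the null, for every real sequence $t_n$ and every bounded $\phi$ with six bounded continuous derivatives,
\[
\E\phi(\cT-t_n)-\E\phi(\cT^G-t_n)\to0 .
\]
\end{theorem}

\noindent In $Y^G$ the first stage is still correlated with the moments, and the covariance has no Kronecker structure in general. Bounding the effect of this correlation gives our main result.

\begin{theorem}
Let Assumptions 1--4 hold and $r\rho^2=o(\sqrt p)$. Then, under the null,
\[
\cT\overset{d}{\to}N(0,1).
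\]
In particular, this holds for instruments of any strength for $\Upsilon$ if $r=o(\sqrt p)$.
\end{theorem}

\noindent Theorem 2 places no lower bound on $r$. It also reaches $r$ of order $p$ without (\ref{rel}): under the conditions of Lemma 1(b), $r\rho^2\to0$ for every $r=O(p)$, although $\eigsmall(\mathcal I)\le Ke^{-cp^2}$.

\subsection{Size properties: Sharpness of the condition}

In Example 2 the null distribution can be found for every $r$. Let $R^2$ be the population squared multiple correlation of $\epsilon_i$ with $\psi(w_i'y)$, which there does not depend on $i$.

\begin{theorem}
In Example 2, with $p=O(n^{1/3-\eta})$ for some $\eta>0$ and $r=O(p)$,
\[
\frac{\cT-rR^2/\sqrt{2p}}{\{1+R^2(2-R^2)\,r/p\}^{1/2}}\overset{d}{\to}N(0,1),
\qquad cR^2\le\rho^2\le K(R^2+p/n).
\]
Hence $\cT\overset{d}{\to}N(0,1)$ if and only if $r\rho^2=o(\sqrt p)$, and $\mathbb P(\cT>z_\alpha)\to1$ if $r\rho^2/\sqrt p\to\infty$.
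\end{theorem}

\noindent For $\psi_l(t)=\sqrt2\sin(lt)$ we have $R^2\ge c$, and the threshold is $r=o(\sqrt p)$. Mixing $\sin t$ with high frequencies gives any order of $\rho^2$ between $p/n$ and 1, so the product $r\rho^2$ is the right quantity over this whole range.

With the sine basis, $p=\lfloor n^{1/4}\rfloor$ and $r=\lfloor p^{3/4}\rfloor$, we have $m/p\to1$ and Assumptions 1--6 of GLR hold. Indeed the pairs are independent, $Z$ and $\psi$ have bounded entries, $Z'Z/n$ and $\E(U'U)/n$ are well conditioned, and there is no approximation error. The size of the test nevertheless tends to one. The instruments $Z_2$ are not of the form that GLR suggest, but the example shows that (\ref{rel}) does not follow from their assumptions and cannot simply be dropped.

When $\rho$ is unknown and $r$ is large, a conservative test is available for any basis. It is the analogue of the bound of Wang and Zivot (1998).

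\begin{proposition}
Let Assumptions 1 and 2 hold and $p^3/n\to0$. Then, under the null, $\limsup\mathbb P(\cL>m+z_\alpha\sqrt{2m})\le\alpha$ for every $\alpha\in(0,1)$.
\end{proposition}

\section{Conclusion}

The linearity test of GLR does not need its series terms to be identified. It needs the number of surplus instruments, weighted by the endogeneity left unidentified, to be small relative to $\sqrt p$. A practitioner can ensure this without knowing anything about the first stage by using about as many series terms as the instruments allow, as GLR do in their simulations, where $r=1$. Exact limits for unbounded polynomial bases, and for tests based on quadratic moments, remain open.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We take $n$ to be large and write $|V|_l=(\E\|V\|^l)^{1/l}$. Since $CC'=P\Sigma P$, the singular values of $C$ lie in $[c,K]$. The diagonal entries of $CC'$ and $AA'$ are at most $K\max_iP_{ii}$. Hence the rows $h_i'$ of $CO$ and $a_i'$ of $AO$ satisfy
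\begin{equation}\label{rows}
\|h_i\|^2+\|a_i\|^2\le Kp/n,\qquad \Big\|\sum_i h_ih_i'\Big\|\le K,\qquad\sum_ia_ia_i'=I .
\end{equation}

Lemmas A1--A4 are stated under Assumptions 1--4 and $r\ge\sqrt p/\log p$. Then $\|\Pi\|\le K$, and
\begin{equation}\label{eig}
\text{the eigenvalues of }\var(\vc Y)\text{ lie in }[c,K].
\end{equation}
The upper bound is immediate. For the lower bound, the standard deviation of $\tr(T'\Gamma)+t'g$ is at least $c\|T\|_F$ by Assumption 3, and at least $\|t\|-K\|T\|_F$ because $\var(g)=I$.

Let $\cC(\alpha)=\cov(\Gamma\alpha,g)$ for $\alpha\in\mathbb R^p$. By the choice of $\Pi$, $\|\bar\Gamma\alpha\|\ge c\|P(\bar\Upsilon-\bar\X\Pi)\alpha\|$. So (\ref{rho}) gives nonstochastic vectors $\nu_{ij}$ such that, for all $\alpha$,
\begin{equation}\label{C}
\cC(\alpha)=\sum_{i,j}\rho_{ij}(\nu_{ij}'\alpha)\,h_ia_j',\qquad
(\nu_{ij}'\alpha)^2\le K\big(\|\alpha\|^2+\|\bar\Gamma\alpha\|^2/p\big).
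\end{equation}
Finally put $S^\perp(Y)=\|g\|^2-S(Y)$. This is the reciprocal of the last diagonal entry of $(Y'Y)^{-1}$.

The first lemma follows an argument of Sankar et al.\ (2006).

\begin{alemma}
Let $\Xi=\Xi_0+\sqrt c\,\Xi_1$ have at most $p+1$ columns and at least $r-2$ more rows than columns. Suppose that $\Xi_1$ has independent $N(0,1)$ entries and is independent of $(\Xi_0,\omega)$, where $\omega$ is a random vector. For integers $l\le r/4$,
\[
|\omega'(\Xi'\Xi)^{-1}\omega|_l\le \frac Kr\,|\omega'\omega|_l,\qquad
|\tr(\Xi'\Xi)^{-1}|_l\le \frac{Kp}{r},\qquad
|(\Xi'\Xi)^{-1}|_l\le \frac{Kp}{rl}.
\]
\end{alemma}

\begin{proof}
Condition on $(\Xi_0,\omega)$ and rotate so that $\omega$ is a multiple of the first coordinate vector. Then $\|\omega\|^2/\omega'(\Xi'\Xi)^{-1}\omega$ is the squared distance of the first column from the span of the others. Given the others, it is $c$ times a noncentral chi-squared variable with at least $r-1$ degrees of freedom. It therefore dominates $c\chi^2_{r-1}$ stochastically, and $\E(\chi^2_{r-1})^{-l}\le(r-1-2l)^{-l}$. This proves the first bound, and summing over coordinate vectors proves the second. For the third take $\omega$ standard normal and independent of $\Xi$. Then $|\omega'(\Xi'\Xi)^{-1}\omega|_l\ge|(\Xi'\Xi)^{-1}|_l\,|\chi_1^2|_l$, while $|\chi^2_1|_l\ge cl$ and $|\omega'\omega|_l\le Kp$.
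\end{proof}

\begin{alemma}
Write $Y^G=(\Gamma,g)$.
\begin{itemize}
\item[(a)] $\mathbb P\{S^\perp(Y^G)>Kr\}\to0$.
\item[(b)] $|v'P_\Gamma g|_2\le K(1+\rho\sqrt r)$ for every nonstochastic unit vector $v$.
\item[(c)] If $r\rho^2=o(\sqrt p)$, then $\cT^G\overset{d}{\to}N(0,1)$.
\end{itemize}
\end{alemma}

\begin{proof}
Put $F=\Gamma(\Gamma'\Gamma)^{-1}$, $Q=I-P_\Gamma$, $\hat\alpha=F'g$ and $e=Qg$. Let $l$ be an even integer in $[\log p,\log p+2]$. If $\rho=0$ then $\Gamma$ and $g$ are independent and the claims are clear, so let $\rho>0$.

\textit{Step 1: bounds in the directions $\nu_{ij}$.} By (\ref{C}), $\nu_{ij}=\omega_0+\bar\Gamma'v_0$ for nonstochastic vectors with $\|\omega_0\|^2+p\|v_0\|^2\le K$. The vector $\omega=\nu_{ij}-\Gamma'v_0$ is Gaussian with mean $\omega_0$ and covariance at most $(K/p)I$, so $|\omega'\omega|_{2l}\le K$.

By (\ref{eig}) we may write $\Gamma=\Xi_0+\sqrt c\,\Xi_1$ as in Lemma A1. Let $O_1$ have $p+r-2$ orthonormal columns, all orthogonal to $v_0$ and $a_j$. Then $O_1'\Xi_1$ is independent of $(\Xi_0,\omega)$. Define
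\[
v_{ij}=O_1O_1'\Gamma(\Gamma'O_1O_1'\Gamma)^{-1}\omega .
\]
Lemma A1 gives $|v_{ij}'v_{ij}|_{2l}\le K/r$. Also $\Gamma'v_{ij}=\omega$ and $a_j'v_{ij}=0$. It follows that $F\nu_{ij}=P_\Gamma(v_0+v_{ij})$ and $a_j'F\nu_{ij}=a_j'P_\Gamma v_0-a_j'Qv_{ij}$. Therefore
\begin{equation}\label{iso}
|F\nu_{ij}|_{4l}\le K/\sqrt r,\qquad
(a_j'F\nu_{ij})^2\le K\|a_j\|^2/p+2\|v_{ij}\|^2\|Qa_j\|^2 .
\end{equation}

\textit{Step 2: aggregation over $i$ and $j$.} The weights $\pi_{ij}=\rho_{ij}p/(\rho n)$ sum to at most $p$. For random variables $V_{ij}\ge0$ and $s\ge\log p$, let $V^*=(\sum\pi_{ij}V_{ij}^s)^{1/s}$. Then
\begin{equation}\label{max}
|V^*|_s\le K\max_{i,j}|V_{ij}|_s,\qquad \sum_{i,j}\pi_{ij}(V_{ij}-V^*)_+\le V^* .
\end{equation}
For a random $\alpha$ take $V_{ij}=|\nu_{ij}'\alpha|$, and truncate each $\nu_{ij}'\alpha$ in (\ref{C}) at $\pm V^*$. The truncated sum has norm at most $K\rho V^*$, because $(\rho_{ij})$ has row and column sums at most $\rho$. The remainder has the same bound by (\ref{rows}) and (\ref{max}). Thus
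\begin{equation}\label{Cb}
|\cC(\alpha)|_s\le K\rho\max_{i,j}|\nu_{ij}'\alpha|_s .
\end{equation}
In particular, by (\ref{iso}), $|\cC(F'F\nu_{ij})|_{2l}\le K\rho/r$ and $|\cC(F'v)|_{2l}\le K\rho/\sqrt r$.

Next let $b=\sum_{i,j}\rho_{ij}(a_j'F\nu_{ij})h_i$. By (\ref{rows}) and the Cauchy--Schwarz inequality, $\|b\|^2\le K\rho\sum_{i,j}\rho_{ij}(a_j'F\nu_{ij})^2$. Now use (\ref{iso}), the identity $\sum_j\|Qa_j\|^2=r$, and (\ref{max}) with $V_{ij}=\|v_{ij}\|^2$ and $s=l$. This gives $\|b\|^2\le K\rho^2(1+rV^*)$, and so $|b|_{2l}\le K\rho$.

\textit{Step 3: integration by parts.} The matrix $\Gamma-\E(\Gamma\mid g)$ is independent of $g$. Hold it fixed, and let $\partial_x$ denote differentiation in $g$ along a vector $x$. Then $\dot\Gamma=\partial_x\Gamma$ satisfies $\dot\Gamma\alpha=\cC(\alpha)x$, and
\[
\partial_xF=Q\dot\Gamma F'F-F\dot\Gamma'F,\qquad \partial_xQ=-Q\dot\Gamma F'-F\dot\Gamma'Q .
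\]
For a vector $V$, the linear map $x\mapsto F\dot\Gamma'V$ has trace $b'V$. We use Stein's (1981) identity, for a vector field $V$ and a scalar function $\varphi$:
\begin{equation}\label{stein}
\E(\varphi\,g'V)=\E(\varphi\dv V)+\E(\partial_V\varphi).
\end{equation}
It applies to the functions below. Rank deficient matrices have codimension $r+1$, so these functions are smooth along almost every coordinate line, and all terms are integrable by Lemma A1.

Put $\kappa=|\cC(\hat\alpha)|_l<\infty$. We have
\begin{equation}\label{dive}
\dv e=r-\tr\{Q\cC(\hat\alpha)\}-b'e,\qquad \partial_x\|e\|^2=2e'x-2e'\cC(\hat\alpha)x .
\end{equation}
Take $V=e$ and $\varphi=\|e\|^{l-2}$ in (\ref{stein}). H\"older's inequality gives $|e|_l^2\le(r+l)(1+\kappa)+|b|_l|e|_l$, so
\begin{equation}\label{eb}
|e|_l^2\le Kr(1+\kappa).
\end{equation}
Now take $V=F\nu_{ij}$, for which $g'V=\nu_{ij}'\hat\alpha$ and
\[
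\dv V=\tr\{Q\cC(F'V)\}-b'V,\qquad
\partial_V(g'V)=\|V\|^2+e'\cC(F'V)V-V'\cC(\hat\alpha)V .
\]
Steps 1 and 2 and (\ref{eb}) give $|\dv V|_l\le K\rho$ and $|\partial_V(g'V)|_{l/2}\le K(1+\kappa)/r$. With $\varphi=(g'V)^{l-1}$, (\ref{stein}) yields
\[
|\nu_{ij}'\hat\alpha|_l^2\le K\rho\,|\nu_{ij}'\hat\alpha|_l+Kl(1+\kappa)/r .
\]
By (\ref{Cb}), $\kappa\le K\rho^2+K\rho\{l(1+\kappa)/r\}^{1/2}$. Since $l\le r$, this implies
\begin{equation}\label{kappa}
\kappa\le K(\rho^2+l/r).
\end{equation}
In particular $\kappa\le K$. Part (a) follows from (\ref{eb}) and Markov's inequality, as $l\to\infty$.

For (b) take $V=Qv$ and $\varphi=v'e$. Then
\[
\dv V=-\tr\{Q\cC(F'v)\}-b'V,\qquad
\partial_V\varphi=\|V\|^2-V'\cC(\hat\alpha)V-e'\cC(F'v)V .
\]
Hence $|v'e|_2^2\le K\rho\sqrt r\,|v'e|_2+K$. Since $v'P_\Gamma g=v'g-v'e$, (b) follows.

For (c) take $V=g-e$ and $\varphi=\phi(\cT^G)$, with $\phi$ and $\phi'$ bounded and continuous. By (\ref{stein}) and (\ref{dive}),
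\[
\E\{\cT^G\phi(\cT^G)\}=\E\Big[\frac{\tr\{Q\cC(\hat\alpha)\}+b'e}{\sqrt{2p}}\,\phi(\cT^G)\Big]
+\E\Big[\frac{S(Y^G)+e'\cC(\hat\alpha)V}{p}\,\phi'(\cT^G)\Big].
\]
The first term is at most $K(r\kappa+\rho\sqrt r)/\sqrt p$ in absolute value, and $\E|e'\cC(\hat\alpha)V|/p\le K\kappa\sqrt{r/p}$. Both tend to zero by (\ref{kappa}). As $\E S(Y^G)\le Kp$, the choice $\phi(t)=t/\sqrt{1+t^2}$ shows that $\E|\cT^G|\le K$. Thus $\E|S(Y^G)/p-1|\to0$, and $\E\{\cT^G\phi(\cT^G)-\phi'(\cT^G)\}\to0$ for every such $\phi$. This is Stein's criterion for convergence to $N(0,1)$.
\end{proof}

To compare $Y$ with $Y^G$ we cut off the singularities of $S$ and bound its derivatives. Comparisons of this kind are familiar in random matrix theory; see Chatterjee (2006) and Tao and Vu (2011). Let $\tau=c_0r/\sqrt p$ for a small constant $c_0$. For any $Y$ of full column rank define
\[
\cH=\begin{pmatrix}2I&Y/\tau\\Y'/\tau&0\end{pmatrix}^{-1}
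=\begin{pmatrix}(I-P_Y)/2&\tau Y(Y'Y)^{-1}\\ \tau(Y'Y)^{-1}Y'&-2\tau^2(Y'Y)^{-1}\end{pmatrix},
\]
with blocks $\cH_{11},\cH_{12},\cH_{21},\cH_{22}$. With $\ell=\lceil4\log p\rceil$ and a large constant $K_0$, put
\[
f_1=r/S^\perp(Y),\qquad f_2=\tr\cH^2/r,\qquad f_3=\tr\cH^{2\ell},\qquad f_4=\|g\|^2/(K_0p).
\]
Let $\chi(Y)\in[0,1]$ be a fixed smooth function of $(f_1,\dots,f_4)$ that equals one when $1/K_0\le f_1\le K_0$ and $f_2,f_3,f_4\le1$, and that vanishes outside
\[
\mathcal G=\{1/(2K_0)\le f_1\le2K_0,\ \ f_2,f_3,f_4\le2\}.
\]
Set $\chi=0$ at rank deficient $Y$. It is then smooth everywhere, since $f_2\to\infty$ near such matrices. On $\mathcal G$ we have $\|\cH\|\le2$, so the singular values of $Y$, and hence of $\Gamma$, are at least $\tau/2$.

For a nonstochastic $v$ with $\|v\|\le K$ write $Y_v=(\Gamma,g+v)$. Apply Lemma A1 to $Y^G_v$ with $l=\lfloor r/4\rfloor$. If $c_0$ is small and $K_0$ is large, then with probability tending to one $\|\cH\|\le3/4$, $f_2\le1$ and $f_1\le K_0$. The first bound gives $f_3\le1$. Lemma A2(a) controls $1/f_1$, and the law of large numbers controls $f_4$. Thus
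\begin{equation}\label{chi}
\mathbb P\{\chi(Y^G)=\chi(Y_v^G)=1\}\to1 .
\end{equation}

Call a function $f$ \emph{$(L,t)$-regular} at $Y$ if there is a nonnegative quadratic form $q$ on matrices, with trace at most $Kt$ for the Frobenius inner product, such that
\begin{align}
|\nabla^jf(Y)[\Delta_1,\dots,\Delta_j]|&\le KL^j\textstyle\prod_s\|\Delta_s\|_F, &&1\le j\le6,\label{R1}\\
|\nabla^jf(Y)[\Delta_1,\dots,\Delta_j]|&\le KL^j\max_s\|\Delta_s\|_F^{j-2}\,\max_{s,s'}q(b_s\zeta_{s'}'), &&2\le j\le6 .\label{R2}
\end{align}
Here (\ref{R1}) is required for all directions and (\ref{R2}) for all rank one directions $\Delta_s=b_s\zeta_s'$.

If $t\ge1$, a function with bounded derivatives of finitely many $(L,t)$-regular functions is $(L,t)$-regular. To see this, add together their forms and the forms $(\nabla f(Y)[\Delta]/L)^2$, which have bounded trace. Each product in the chain rule of order $j\ge2$ contains a derivative of order at least two, or else two first derivatives. Bound that part by the combined form and the other factors by (\ref{R1}).

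\begin{alemma}
With $L=(\log p)^2$, the functions $f_1,\dots,f_4$ and $S/\sqrt p$ are $(L,\sqrt p)$-regular, uniformly on $\mathcal G$.
\end{alemma}

\begin{proof}
For a direction $\Delta$ let $\cD=\left(\begin{smallmatrix}0&\Delta\\ \Delta'&0\end{smallmatrix}\right)$, so that $\nabla\cH[\Delta]=-\cH\cD\cH/\tau$. Let $x_0$ be $\sqrt{r/2}/\tau$ times the last coordinate vector. Then $f_1=-x_0'\cH x_0$, and the block form of $\cH$ gives $\|\cH x_0\|^2\le Kf_1\le K$.

Put $\pi_0=\|\cH x_0\|^2$ and $o_0=\cH x_0/\|\cH x_0\|$. For $s\ge1$ let $(\eta_s,o_s)$ be the eigenvalues and orthonormal eigenvectors of $\cH$, and put $\pi_s=\eta_s^{2\ell}+\eta_s^2/r$. Then $\sum_{s\ge0}\pi_s\le K$. The nonnegative matrix $\mathcal N=\cH^2+\diag(\cH_{11},-\cH_{22})$ has trace at most $Kr$, since $-\tr\cH_{22}=2\|\cH_{12}\|_F^2$. Hence the form
\[
q(\Delta)=\sum_{s\ge0}\pi_s\big\{\|\mathcal N^{1/2}\cD o_s\|^2+(o_s'\cD o_s)^2\big\}+(\tr\cH\cD)^2
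\]
has trace at most $Kr$. For rank one directions and $2\le j\le 6$ we claim that
\begin{equation}\label{chain}
\sum_{s\ge0}\pi_s|o_s'\cD_1\cH\cD_2\cdots\cH\cD_jo_s|\le K\max_i\|\Delta_i\|_F^{j-2}\max_{i,i'}q(b_i\zeta_{i'}').
\end{equation}
For $j\ge3$, bound the two ends by $\|\cH\cD_1o_s\|$ and $\|\cH\cD_jo_s\|$ and the middle by its norm. For $j=2$, the diagonal blocks of $\cH$ contribute at most $\|\mathcal N^{1/2}\cD_1o_s\|\|\mathcal N^{1/2}\cD_2o_s\|$. If $\cD_{ii'}$ corresponds to $b_i\zeta_{i'}'$, the off-diagonal blocks contribute exactly
\[
\tfrac14\big\{(o_s'\cD_{21}o_s)\tr\cH\cD_{12}+(o_s'\cD_{12}o_s)\tr\cH\cD_{21}\big\}.
\]
This proves (\ref{chain}). Now $\nabla^jf_1$ is $\pm\pi_0\tau^{-j}$ times the sum of $o_0'\cD_1\cH\cdots\cH\cD_jo_0$ over all orderings of the directions. So $f_1$ and $1/f_1$ are $(1/\tau,r)$-regular.

For $\kappa\in\{1,\ell\}$, the $j$-th derivative of $\tr\cH^{2\kappa}$ is $\pm\tau^{-j}$ times a sum of at most $(2\kappa+j)^j$ terms of the form
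\[
\tr(\cH^{l_1}\cD_1\cdots\cH^{l_j}\cD_j),\qquad l_i\ge1,\quad \textstyle\sum_il_i=2\kappa+j .
\]
Expand such a trace in the eigenvectors of $\cH$, take absolute values of all entries, and use $\prod_i|\eta_{s_i}|^{l_i-1}\le\sum_i\eta_{s_i}^{2\kappa}$. We obtain $j$ sums like the one in (\ref{chain}), with weights $|\eta_s|^{2\kappa+1}$ and matrices replaced by their entrywise absolute values. These weights are at most $2r\pi_s$ if $\kappa=1$ and $2\pi_s$ if $\kappa=\ell$. Taking absolute values changes neither $\|\cD_i\|_F$ nor $\|\cH\cD_io_s\|$. We therefore get the bound needed for (\ref{R1}) for all $j$, and the one needed for (\ref{R2}) for $j\ge3$.

For (\ref{R2}) with $j=2$, apply (\ref{chain}) directly if $l_1=1$ or $l_2=1$. Otherwise use $|\eta_s|^{l_1}|\eta_{s'}|^{l_2}\le\eta_s^{2\kappa}\eta_{s'}^2+\eta_s^2\eta_{s'}^{2\kappa}$, which bounds the trace by $2\sum_s\eta_s^{2\kappa}\|\cH\cD_1o_s\|\|\cH\cD_2o_s\|$. Thus $f_2$ and $f_3$ are $(\ell/\tau,r)$-regular.

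We have $1/\tau\le K\log p$ and $r/\tau\le K\sqrt p$. Dividing the forms by $\tau$ now shows that $f_1,f_2,f_3$ and $S^\perp/\sqrt p=\tau/(c_0f_1)$ are $(L,\sqrt p)$-regular. Finally, $\|g\|^2/\sqrt p$ has bounded gradient on $\mathcal G$, and a constant nonnegative Hessian of norm $2/\sqrt p$ and trace at most $K\sqrt p$. This deals with $f_4$ and $S/\sqrt p$.
\end{proof}

\begin{alemma}
$\mathbb P(Y\in\mathcal G)\to1$. Moreover, let $\|v\|\le K$, let $t_n$ be any real sequence and let $\phi$ be bounded with bounded continuous derivatives up to order six. Then
\[
\Psi(Y)=\phi\Big(\frac{S(Y)}{\sqrt p}-t_n,\ \frac{S(Y_v)-S(Y)}{\sqrt p}\Big)
\]
satisfies $\E\Psi(Y)-\E\Psi(Y^G)\to0$.
\end{alemma}

\begin{proof}
By Lemma A3, $\Phi(Y)=\Psi(Y)\chi(Y)\chi(Y_v)$ is $(L,\sqrt p)$-regular at every $Y$. It suffices to show that $\E\Phi(Y)-\E\Phi(Y^G)\to0$. Indeed, the case $\phi=1$ and (\ref{chi}) then give $\E\chi(Y)\chi(Y_v)\to1$, which proves the first claim and removes the cutoffs from the second.

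We may recentre so that $\E u_i^*=\E u_i$. Let $Y^*$ be $Y$ computed from the $u_i^*$. Then $\E\|Y-Y^*\|_F^2\le K/n$, so $\E\Phi(Y)-\E\Phi(Y^*)\to0$. Also, the covariance matrices of $Y$ and $Y^*$ differ by at most $K\varepsilon$ in trace norm, where $\varepsilon=p/\sqrt n$.

Separating the contributions of each unit to $\Gamma$ and to $g$, write
\[
Y^*=\bar Y+\sum_{i=1}^{2n}\Delta_i,\qquad \Delta_i=b_i\zeta_i' .
\]
The $b_i$ are the vectors in (\ref{rows}). The $\zeta_i$ have mean zero and $\|\E\zeta_i\zeta_i'\|\le K$. Each $\|\zeta_i\|$ is at most $K\sqrt p$ plus a variable with bounded fourth moment, so for a suitable constant $K_1$,
\begin{equation}\label{tail}
\E\|\zeta_i\|^3\,1(\|\zeta_i\|>K_1\sqrt p)\le K/\sqrt p .
\end{equation}
The $\zeta_i$ have a dependency graph with degrees less than $2d$. Let $N_i$ and $N_i^2$ be the sets of indices within distance one and two of $i$.

We interpolate as in R\"ollin (2013). With $Y^G$ independent of $Y^*$, let
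\[
Y_t=\bar Y+\sqrt t\,(Y^*-\bar Y)+\sqrt{1-t}\,(Y^G-\bar Y),
\]
and let $(\tilde\Delta_i)$ be an independent copy of $(\Delta_i)$. The matrix $Y_t-\sqrt t\sum_{j\in N_i}\Delta_j$ is independent of $\Delta_i$. This fact and Gaussian integration by parts give
\begin{multline*}
2\frac{d}{dt}\E\Phi(Y_t)=\sum_i\sum_{j\in N_i}\Big\{\int_0^1\E\nabla^2\Phi\Big(Y_t-s\sqrt t\sum_{j'\in N_i}\Delta_{j'}\Big)[\Delta_i,\Delta_j]\,ds\\
-\E\nabla^2\Phi(Y_t)[\tilde\Delta_i,\tilde\Delta_j]\Big\}+O(L^2\varepsilon).
\end{multline*}
The two expectations would agree if both Hessians were evaluated at $Y_t-\sqrt t\sum_{j'\in N_i^2}\Delta_{j'}$, which is independent of $(\Delta_i,\Delta_j)$. It is thus enough to bound the sum over $i$ and $j\in N_i$ of
\begin{equation}\label{term}
\E\big|\{\nabla^2\Phi(Y_t-\Lambda_i)-\nabla^2\Phi(Y_t)\}[\Delta_i,\Delta_j]\big|,
\end{equation}
and the same sum with $[\tilde\Delta_i,\tilde\Delta_j]$. Here $\Lambda_i$ is any combination of the $\Delta_{j'}$, $j'\in N_i^2$, with coefficients in $[0,1]$. We treat the first sum. The second is handled identically after adjoining the $\tilde\zeta_j$ to the $\zeta_j$.

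Consider first the event that $\|\zeta_{j'}\|>K_1\sqrt p$ for some $j'\in N_i^2$. By (\ref{R1}) at order three and (\ref{tail}), it contributes at most $KL^3d^4(p/n)^{3/2}p^{-1/2}$ to (\ref{term}), and so $KL^3d^5\varepsilon$ in total.

Off this event, all the directions involved have norm at most $K\varepsilon$. Expand the Hessian about $Y_t$, using (\ref{R2}) at orders three to five and (\ref{R1}) at order six. Since $Ld^2\varepsilon\to0$, the integrand of (\ref{term}) is at most
\[
KL^3d^2\varepsilon\sum_{j_1,j_2\in N_i^2}q(b_{j_1}\zeta_{j_2}')\,1(\|\zeta_{j_2}\|\le K_1\sqrt p)+KL^6d^8\varepsilon^6 .
\]
The form $q$ depends on $Y_t$ but not on $i$. Hence the double sums, added over $i$, are at most $K\sqrt p\,\|\mathcal Z\|$, where
\[
\mathcal Z=\sum_i\sum_{j_1,j_2\in N_i^2}b_{j_1}b_{j_1}'\otimes\zeta_{j_2}\zeta_{j_2}'\,1(\|\zeta_{j_2}\|\le K_1\sqrt p).
\]

By (\ref{rows}), $\|\E\mathcal Z\|\le Kd^4$. Grouping by $j_2$ writes $\mathcal Z$ as a sum of nonnegative matrices of norm at most $Kd^4\varepsilon^2$. A colouring of the dependency graph splits these into at most $2d$ classes, each consisting of independent matrices. For independent nonnegative $D\times D$ matrices $Z_j$ with norms at most $B$, Theorem 5.1.1 of Tropp (2015) gives $\E\|\sum Z_j\|\le2\|\sum\E Z_j\|+B\log D$. As $\varepsilon^2\log p\to0$, we get $\E\|\mathcal Z\|\le Kd^5$. Altogether
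\[
|\E\Phi(Y^*)-\E\Phi(Y^G)|\le K\big\{L^3d^8(p^3/n)^{1/2}+L^6d^9(p^3/n)^2\big\},
\]
which tends to zero by (\ref{rate}).
\end{proof}

\begin{alemma}
Let Assumptions 1 and 2 hold and $p^3/n\to0$. Let $\hat R$ project on $\col(C'U)$, and put $N=A'\Sigma^{-1/2}\bar\X/\sqrt n$ and $\delta=\sqrt n(\hat\theta-\theta)$. Then $\|N\|\le K$, $\delta=O_p(1)$ and
\[
\cL=\|\hat R(A'\xi-N\delta)\|^2+o_p(\sqrt p).
\]
\end{alemma}

\begin{proof}
The bound on $N$ is immediate. Both $\|P(\X-\bar\X)\|$ and $\|P\epsilon\|$ are $O_p(\sqrt p)$. So $(\X'P\X)^{-1}=O_p(1/n)$ and $\X'P\epsilon=O_p(\sqrt n+p)$, whence $\delta=O_p(1)$. With $\hat\xi=\Sigma^{-1/2}\hat\epsilon$, it follows that
\[
\|A'\hat\xi-A'\xi+N\delta\|=O_p(\sqrt{p/n}),\qquad \sum_i(\hat\xi_i^2-\xi_i^2)^2=O_p(1).
\]
For any vector $s$,
\[
\|A'\diag(s)A\|_F^2=\sum_{i,j}(AA')_{ij}^2s_is_j\le K(p/n)\|s\|^2 .
\]
Use the inequality for $s_i=\hat\xi_i^2-\xi_i^2$, and take expectations in the equality for $s_i=\xi_i^2-1$. This shows that $\hat V=A'\diag(\hat\xi_i^2)A$ satisfies $\|\hat V-I\|=O_p(p/\sqrt n)=o_p(p^{-1/2})$. Since $\Sigma^{1/2}PU=AC'U$, (\ref{var}) reads
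\[
\cL=\max_{x\in\col(C'U)}(2x'A'\hat\xi-x'\hat Vx)=\|\hat RA'\hat\xi\|^2\{1+o_p(p^{-1/2})\}.
\]
The claim follows because $\|A'\xi\|^2=O_p(p)$.
\end{proof}

\begin{proof}[Proof of Lemma 1]
(a) Let $G=W(I-\lambda W)^{-1}$, so that $Wy=\mu+G\epsilon$ with $\mu=GX\beta$. In Example 1 the entries of $G$ decay exponentially with distance. In Example 2, $G=(4W+2I)/3$. In both cases $G$ has bounded absolute row and column sums, and the $w_i'y$ are jointly normal with bounded means and with variances in $[c,K]$. Let $\mathcal R^{(j)}$ be the $j$-th entrywise power of their correlation matrix. By Schur's product theorem, $\|\mathcal R^{(j)}\|\le K$ for $j\ge1$ and $\eigsmall(\mathcal R^{(j)})\ge c$ for $j\ge2$.

Expand functions $\alpha_i'\psi(w_i'y)$ in normalized Hermite polynomials of the standardized $w_i'y$, and collect the coefficients of degree $j$ in $\gamma_j\in\mathbb R^n$. The sum of these functions has variance $\sum_{j\ge1}\gamma_j'\mathcal R^{(j)}\gamma_j$. Removing its best affine predictor deletes the term $j=1$. The covariance bounds in Assumption 3 therefore follow from
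\[
c\|\alpha\|^2\le\min_{s_0,s_1}\E\{\alpha'\psi(w_i'y)-s_0-s_1w_i'y\}^2\le\E\{\alpha'\psi(w_i'y)\}^2\le K\|\alpha\|^2 .
\]
The upper bound holds because the density of $w_i'y$ modulo $2\pi$ is bounded, and it also gives $\|\bar\Upsilon\|^2\le Kn$. For the lower bound, the density of $w_i'y$ is at least $c$ on $[0,4\pi]$. If $\alpha'\psi(t)-s_0-s_1t$ has $L_2$ norm $\vartheta$ on this interval, comparing the two periods gives $|s_1|\le K\vartheta$. Then $\|\alpha\|\le K\vartheta$, because the $\psi_l$ are orthonormal and orthogonal to constants.

By normality, $\cov(u_i,\epsilon_j)=G_{ij}\sigma_j^2\cov(u_i,w_i'y)/\var(w_i'y)$, which has norm at most $K|G_{ij}|$. In Example 1, $\psi$ has Lipschitz constant at most $Kp^{3/2}$. Truncating the power series for $G\epsilon$ after $K\log n$ terms thus gives Assumption 4 with $d=O(\log^2n)$. In Example 2 take $u_i^*=u_i$ and $d=2$. There $\mu=4\pi Wx+2\pi x$, and $Z$ has bounded entries with $\eigsmall(Z'Z)\ge cn$, so Assumption 2 holds too.

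(b) Let $s^2=\var(w_i'y)$. The columns of $\bar\Upsilon$ of frequency $l$ are $e^{-l^2s^2/2}$ times those of $U_0$. The corresponding entries of $\cov(u_i,\epsilon_j)$ are at most $K|G_{ij}|le^{-l^2s^2/2}$ in absolute value. Hence
\[
\rho_{ij}^2\le KG_{ij}^2\Big\{\frac pn+\sum_{l\ge1}l^2\min\Big(e^{-l^2s^2},\frac pn\Big)\Big\}\le KG_{ij}^2\,\frac pn(\log n)^{3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition 1]
The entries of $\E\psi(w_i'y)$ are Fourier coefficients of the density of $w_i'y$. By Bessel's inequality $\|\E\psi(w_i'y)\|^2\le K$. Hence $\tr\mathcal I\le\|\bar U\|_F^2/n\le K$.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Since $N'A'\xi=O_p(1)$, Lemma A5 gives $\cL\le\xi'AA'\xi+o_p(\sqrt p)$. The diagonal part of this quadratic form has mean $m$ and variance $O(p^2/n)$. The off-diagonal part $B$ of $AA'$ has $\|B\|\le1$ and $\|B\|_F^2=m-O(p^2/n)$. For independent standardized $\xi_i$ with bounded fourth moments and a symmetric $B$ with zero diagonal, $\xi'B\xi/(\sqrt2\|B\|_F)\overset{d}{\to}N(0,1)$ if $\|B\|/\|B\|_F\to0$ (de Jong, 1987). The claim follows.
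\end{proof}

\begin{proof}[Proof of Theorem 1]
Put $\Gamma_2=C'(\Upsilon-\X\Pi)$. The matrix $R_0=I-OO'+OP_\Gamma O'$ projects on $\col(C'\bar\X,\Gamma_2)$, while $\hat R$ projects on $\col(C'\X,\Gamma_2)$. We first compare the two.

By Lemma A4, with probability tending to one the singular values of $\Gamma$ are at least $cr/\sqrt p$ and $S^\perp(Y)\le Kr$. The matrix $(I-OO')\Gamma_2$ has mean zero and $I-OO'$ has rank $k+1$, so $\|(I-OO')\Gamma_2\|=O_p(\sqrt p)$. Uniformly over unit vectors $x=C'\bar\X\alpha_1+\Gamma_2\alpha_2$, we therefore have $\|\alpha_2\|=O_p(\sqrt p/r)$ and then $\sqrt n\|\alpha_1\|=O_p(p/r)$. The distance of $x$ from $\col(C'U)$ is at most
\[
\|C'(\X-\bar\X)\alpha_1\|=O_p\big(p^{3/2}/(r\sqrt n)\big)=o_p(1/r).
\]
The rank of $\hat R$ cannot exceed $p+k+1$, the rank of $R_0$. So the ranks are equal and $\|\hat R-R_0\|=o_p(1/r)$.

Let $g_1=A'\xi-N\delta$. We have $\|(I-R_0)g_1\|=O_p(\sqrt r)$ and $\|(\hat R-R_0)g_1\|=o_p(\sqrt p/r)$. Comparing the complementary projections gives
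\[
\|\hat Rg_1\|^2-\|R_0g_1\|^2=o_p\big(\sqrt{p/r}+p/r^2\big)=o_p(\sqrt p).
\]
Since $\|(I-OO')g_1\|=O_p(1)$, Lemma A5 yields
\[
\cL=S(Y)-2\delta'N'OP_\Gamma g+o_p(\sqrt p).
\]
If the $\sigma_i$ are equal then $O'N=0$. If $r\rho^2=o(p)$, let $v$ be a column of $O'N$ and note that $S(Y_v)-S(Y)=2v'P_\Gamma g+O(1)$. This is $o_p(\sqrt p)$ for $Y^G$ by Lemma A2(b), and hence for $Y$ by Lemma A4. In either case $\cL=S(Y)+o_p(\sqrt p)$, and Lemma A4 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $r_0=\lceil\sqrt p/\log p\rceil$. By passing to subsequences we may assume that $r\ge r_0$ for all $n$ or that $r<r_0$ for all $n$. In the first case apply Theorem 1 and Lemma A2(c).

In the second case delete $r_0-r$ basis functions, leaving $p_0=p-o(\sqrt p)$, and let $\cL_0$ be the resulting statistic. The residuals are unchanged, so $\cL_0\le\cL$ by (\ref{var}). The smaller problem satisfies Assumptions 1--4, has $r_0=o(\sqrt{p_0})$ surplus instruments, and has a bounded index (\ref{rho}). By the first case, $(\cL_0-p)/\sqrt{2p}\overset{d}{\to}N(0,1)$. Thus $\liminf\mathbb P(\cT>z_\alpha)\ge\alpha$ for every $\alpha$. Proposition 2 gives the matching upper bound, because $m-p=o(\sqrt p)$.
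\end{proof}

\begin{proof}[Proof of Theorem 3]
Each $\E w_i'y$ is a multiple of $2\pi$. Hence the law of $(\psi(w_i'y),\epsilon_i)$ does not depend on $i$, and $\bar\Upsilon=0$ because $\psi$ is odd. Let $\gamma=\cov\{\psi(w_i'y),w_i'y\}/\var(w_i'y)$. Then $\rho_{ij}^2=G_{ij}^2(\|\gamma\|^2+s)$ with $0\le s\le Kp/n$, while
\[
R^2=G_{ii}^2\,\gamma'\var\{\psi(w_i'y)\}^{-1}\gamma,\qquad G_{ii}=2/3 .
\]
The bounds on $\rho^2$ follow from Assumption 3.

If $r<\sqrt p/\log p$, the stated limit is given by Theorem 2. Otherwise Theorem 1 applies, since the errors are homoskedastic. Here $\Pi=0$, and $CO=AO$ is an orthonormal basis of $\col(Z_2)$. This basis is supported on units from distinct pairs. The rows of $Y^G=(\Gamma,g)$ are thus independent and centred, with the covariance of $(\psi(w_i'y),\epsilon_i)$.

Consequently $g=\Gamma\alpha+\sqrt{1-R^2}\,\omega$ for a nonstochastic $\alpha$, where $\Gamma\alpha\sim N(0,R^2I)$ and $\omega$ is standard normal and independent of $\Gamma$. Resolving $P_\Gamma\omega$ along $\Gamma\alpha$ and its complement gives
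\[
S(Y^G)=R^2V_1+2\{R^2(1-R^2)V_1\}^{1/2}V_2+(1-R^2)(V_2^2+V_3),
\]
with independent $V_1\sim\chi^2_{p+r}$, $V_2\sim N(0,1)$ and $V_3\sim\chi^2_{p-1}$. This is asymptotically normal with mean $p+rR^2$ and variance $2p+2rR^2(2-R^2)$, which proves the limit. The remaining claims follow because $r/p$ is bounded and $rp/n\to0$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Blundell, R., X. Chen and D. Kristensen (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. \textit{Econometrica} 75, 1613--1669.
\item Breunig, C. and X. Chen (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. \textit{Econometrica} 92, 2027--2067.
\item Chao, J. C., J. A. Hausman, W. K. Newey, N. R. Swanson and T. Woutersen (2014). Testing overidentifying restrictions with many instruments and heteroskedasticity. \textit{Journal of Econometrics} 178, 15--21.
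\item Chatterjee, S. (2006). A generalization of the Lindeberg principle. \textit{Annals of Probability} 34, 2061--2076.
\item Cliff, A. D. and J. K. Ord (1973). \textit{Spatial Autocorrelation}. London: Pion.
\item Comola, M., C. Comunello and A. Gupta (2026). A nonparametric test for cross-unit spillovers. arXiv:2608.00136.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \textit{Probability Theory and Related Fields} 75, 261--277.
\item Donald, S. G., G. W. Imbens and W. K. Newey (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \textit{Journal of Econometrics} 117, 55--93.
\item Gupta, A., J. Lee and F. Rossi (2024). Testing linearity of spatial interaction functions \`a la Ramsey. arXiv:2412.14778, version of July 2026.
\item Hong, Y. and H. White (1995). Consistent specification testing via nonparametric series regression. \textit{Econometrica} 63, 1133--1159.
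\item Horowitz, J. L. (2006). Testing a parametric model against a nonparametric alternative with identification through instrumental variables. \textit{Econometrica} 74, 521--538.
\item Hoshino, T. (2022). Sieve IV estimation of cross-sectional interaction models with nonparametric endogenous effect. \textit{Journal of Econometrics} 229, 263--275.
\item Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. \textit{Econometrica} 70, 1781--1803.
\item Korolev, I. (2026). A consistent heteroskedasticity-robust LM-type specification test for semiparametric models. \textit{Journal of Applied Econometrics} 41, 240--252.
\item R\"ollin, A. (2013). Stein's method in high dimensions with applications. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 49, 529--549.
\item Sankar, A., D. A. Spielman and S.-H. Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. \textit{SIAM Journal on Matrix Analysis and Applications} 28, 446--476.
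\item Staiger, D. and J. H. Stock (1997). Instrumental variables regression with weak instruments. \textit{Econometrica} 65, 557--586.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \textit{Annals of Statistics} 9, 1135--1151.
\item Tao, T. and V. Vu (2011). Random matrices: Universality of local eigenvalue statistics. \textit{Acta Mathematica} 206, 127--204.
\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \textit{Foundations and Trends in Machine Learning} 8, 1--230.
\item Wang, J. and E. Zivot (1998). Inference on structural parameters in instrumental variables regression with weak instruments. \textit{Econometrica} 66, 1389--1404.
\item Yang, Z., X. Song and J. Yu (2025). Estimation of spatial autoregressive panel data models with nonparametric endogenous effect. \textit{Journal of Econometrics} 252, 106112.
\end{list}
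\end{document}
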